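# VERTICAL CLARKE TANGENTS TO THE GRAPH OF A MULTIFUNCTION WITH NONCONVEX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an arbitrary multifunction from a normed space to a separable normed space. We prove that, for $x_0$ outside a meagre subset of the domain and for every $y_0\in F(x_0)$ at which $F$ is upper Lipschitz-like, the vertical vectors of the Clarke tangent cone to the graph at $(x_0,y_0)$ are exactly the Clarke tangent vectors to $F(x_0)$ at $y_0$. Thus, off a meagre set, the formula of Yen and Yao [Taiwanese J. Math. 12 (2008), 1293–1302] needs neither convex values nor lower semicontinuity. The exceptional set can contain any prescribed meagre set, even for a Lipschitz multifunction. We also show that the upper estimate in this formula holds at every point under a growth condition weaker than the upper Lipschitz-like property. For upper semicontinuous growth bounds on a finite-dimensional space, this condition is the weakest possible.

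*Mathematics Subject Classification*: 49J52, 49J53, 54C60, 54E52.

*Key words and phrases*: Multifunction, Clarke tangent cone, Vertical tangent vector, Calmness, Baire category, Exact formula.

## 1. Introduction

Let $X$ and $Y$ be real normed spaces, and give $Z=X\times Y$ the sum norm. Let $F:X\rightrightarrows Y$ be a multifunction with graph $\operatorname{gph}F$ and domain $\operatorname{dom}F=\{x:F(x)\ne\emptyset\}$. We write $B_X(x,r)$ for a closed ball in $X$, $B_X$ for the closed unit ball, and similarly in the other spaces.

If $\Omega$ is a subset of a normed space and $a\in\Omega$, the *contingent cone* $T_\Omega(a)$ and the *Clarke tangent cone* $C_\Omega(a)$ consist of the vectors $w$ satisfying, respectively,

$$\liminf_{t\to0^+}\frac{\operatorname{dist}(a+tw,\Omega)}{t}=0\qquad\text{and}\qquad \lim_{t\to0^+,\ \Omega\ni a'\to a}\frac{\operatorname{dist}(a'+tw,\Omega)}{t}=0,$$

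where $a'=a$ is allowed. Always $C_\Omega(a)\subset T_\Omega(a)$, and for convex $\Omega$ both cones equal $\overline{\operatorname{cone}}(\Omega-a)$; see [1]. As in [12], we put $\operatorname{Vert}(K)=K\cap(\{0\}\times Y)$ for a cone $K\subset Z$. We study the formula

$$\operatorname{Vert}\big(C_{\operatorname{gph}F}(z_0)\big)=\{0\}\times C_{F(x_0)}(y_0),\qquad z_0=(x_0,y_0)\in\operatorname{gph}F. \tag{1.1}$$

Extending work of Dien and Yen [7], Yen and Yao [12, Theorem 3.2] proved (1.1) under three assumptions:

- $F(x)$ is convex for all $x$ near $x_0$;
- the restriction of $F$ to its domain is lower semicontinuous at $x_0$;
- $F$ is upper Lipschitz-like (that is, calm) at $z_0$.

They gave examples showing that the last two cannot simply be omitted. They also suggested that the third may be the weakest assumption under which their upper estimates hold.

For the contingent cone, the analogue of (1.1) is known to follow from calmness alone; see Benko and Mehlitz [3, Theorem 3.2] and the references there. By polarity, the estimate for limiting normals in that theorem also gives the inclusion "$\subset$" in (1.1) for calm multifunctions with closed graph in finite dimensions. The inclusion "$\supset$" is of a different nature, because the Clarke cone of the graph involves base points in all nearby values $F(x)$. The results on it that we know, including their dual and functional versions, assume convexity ([7], [12], [10, Theorem 1.34], [5, Proposition 2.5.3]), Clarke regularity in both variables [5, Proposition 2.3.15], or prox-regularity uniform in the parameter [9].

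Our main result, Theorem 3.1, shows that for most $x_0$ no such structure is needed. If $Y$ is separable and $F$ is arbitrary, there is a set $M$, meagre in $\operatorname{dom}F$, such that (1.1) holds whenever $x_0\notin M$ and $F$ is upper Lipschitz-like at $z_0$. One set $M$ serves for all $y_0\in F(x_0)$. When $\operatorname{dom}F$ is a Baire space, for instance an open or closed subset of a Banach space, the remaining points are dense in it. Theorem 3.3 shows that the size of $M$ is optimal, also in the nonseparable version of the result. In particular, "meagre" cannot be replaced by "of measure zero".

The category argument is of the classical kind used for generic continuity of multifunctions ([4], [1, Theorem 1.4.13]; see [6] for an account and for the semialgebraic case) and for generic differentiability [8]. The form of the conclusion, generic in one variable and valid for all values of the other, is that of theorems on separate and joint continuity such as [11].

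Sect. 2 proves the inclusion "$\subset$" at every point under a growth condition weaker than calmness. It also shows that, for upper semicontinuous growth bounds on a finite-dimensional $X$, the condition cannot be weakened. Sect. 3 contains the main theorem, its sharpness, and a formula valid at a prescribed point which contains [12, Theorem 3.2].

## 2. Upper Estimates and Growth Bounds

**Definition 2.1.** Let $z_0=(x_0,y_0)\in\operatorname{gph}F$, and let $\varphi:X\to[0,+\infty]$ satisfy $\varphi(x_0)=0$.

(1) $\varphi$ is a *growth bound* of $F$ at $z_0$ if there is a neighborhood $V$ of $y_0$ such that

$$\operatorname{dist}(y,F(x_0))\le\varphi(x)\qquad\forall x\in X,\ \forall y\in F(x)\cap V. \tag{2.1}$$

(2) (See [12].) $F$ is *upper Hölder-like* of order $\alpha>0$ at $z_0$ if, for some $\ell>0$, it has a growth bound equal to $\ell\|x-x_0\|^\alpha$ near $x_0$. For $\alpha=1$, $F$ is called *upper Lipschitz-like* at $z_0$.

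(3) $\varphi$ is *admissible* if there is $\ell>0$ with the following property. For every $s>0$ there are $h>0$ and $n\in\mathbb N$ with $nh\le s$ such that, whenever $x_1,\dots,x_n\in X$ satisfy $\|x_j-x_{j-1}\|\le h$ for $j=1,\dots,n$, one has

$$\varphi(x_j)<\ell jh\qquad\text{for at least one } j\in\{1,\dots,n\}.$$

Taking $n=1$, we see that $\varphi$ is admissible if

$$\liminf_{r\to0^+}\ \frac1r\,\sup\{\varphi(x):x\in B_X(x_0,r)\}<+\infty. \tag{2.2}$$

Hence an upper Lipschitz-like multifunction has an admissible growth bound. The converse is false.

**Example 2.2.** Let $r_1=1/4$ and $r_{k+1}=e^{-1/r_k}$. Let $f:\mathbb R\to\mathbb R$ be the even continuous function which equals $r_k$ on $[2r_{k+1},r_k]$, is affine on $[r_{k+1},2r_{k+1}]$, and is constant on $[r_1,\infty)$. Put $F(x)=\{f(x)\}$ and $z_0=(0,0)$. The growth bound $\varphi=f$ satisfies (2.2), since $f\le r_k$ on $[-r_k,r_k]$. But $f(2r_{k+1})=1/\log(1/r_{k+1})$, so $F$ is not upper Hölder-like of any order at $z_0$. Moreover $(0,1)\in T_{\operatorname{gph}F}(z_0)$, so the next statement has no analogue for the contingent cone.

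**Proposition 2.3.** *If $F$ has an admissible growth bound at $z_0=(x_0,y_0)\in\operatorname{gph}F$, then*

$$\operatorname{Vert}\big(C_{\operatorname{gph}F}(z_0)\big)\subset\{0\}\times C_{F(x_0)}(y_0). \tag{2.3}$$

*Proof.* We use Euler polygons, as is customary in viability arguments. Let $\varphi,V,\ell$ be as in Definition 2.1, put $S=F(x_0)$, and let $(0,v)\in C_{\operatorname{gph}F}(z_0)$. Fix $\varepsilon\in(0,1)$. Choose $\delta>0$ such that $B_Y(y_0,3\delta)\subset V$ and

$$\operatorname{dist}(z+t(0,v),\operatorname{gph}F)<\varepsilon t\qquad\forall z\in\operatorname{gph}F\cap B_Z(z_0,3\delta),\ \forall t\in(0,\delta]. \tag{2.4}$$

Put $c=\|v\|+\ell+1$ and $\tau=\delta/c$. Let $\sigma\in(0,\tau]$ be arbitrary. Take $h$ and $n$ corresponding to $s=\varepsilon\sigma$, and set $\theta=h/\varepsilon$, so that $n\theta\le\sigma$.

We claim that for each $p\in S\cap B_Y(y_0,2\delta)$ there are $p'\in S$ and $t'\in[\theta,\sigma]$ with

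$$\|p'-p-t'v\|\le(\ell+1)\varepsilon t'. \tag{2.5}$$

Put $p_0=p$. Starting from $(x_0,p_0)$, use (2.4) to choose $(x_j,p_j)\in\operatorname{gph}F$, $j=1,\dots,n$, with

$$\|x_j-x_{j-1}\|+\|p_j-p_{j-1}-\theta v\|<\varepsilon\theta=h.$$

This is possible because, inductively,

$$\|(x_j,p_j)-z_0\|\le2\delta+j\theta(\|v\|+1)\le3\delta.$$

In particular $p_j\in V$. By (2.1) and admissibility, there are $j\in\{1,\dots,n\}$ and $p'\in S$ with $\|p'-p_j\|<\ell jh$. Since $\|p_j-p-j\theta v\|\le jh$, inequality (2.5) holds with $t'=j\theta$.

Now let $y\in S\cap B_Y(y_0,\delta)$ and $t\in(0,\tau]$. Consider pairs $(q,\lambda)\in S\times[0,t]$ such that

$$\|q-y-\lambda v\|\le(\ell+1)\varepsilon\lambda.$$

The pair $(y,0)$ is one of them, and each of them satisfies $\|q-y_0\|\le\delta+c\lambda\le2\delta$. If $\lambda\le t-\sigma$, the claim applied to $p=q$ yields another such pair $(p',\lambda+t')$ with $t'\ge\theta$. After finitely many steps we reach a pair with $t-\sigma<\lambda\le t$. Therefore

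$$\operatorname{dist}(y+tv,S)\le(\ell+1)\varepsilon t+\sigma\|v\|.$$

Letting $\sigma\to0^+$ gives $\operatorname{dist}(y+tv,S)\le(\ell+1)\varepsilon t$ for all $y\in S\cap B_Y(y_0,\delta)$ and $t\in(0,\tau]$. As $\varepsilon$ is arbitrary, $v\in C_S(y_0)$. ∎

The next statement identifies the weakest growth assumption under which (2.3) is guaranteed.

**Proposition 2.4.** *Let $X$ be finite-dimensional, and let $\varphi:X\to[0,+\infty]$ be upper semicontinuous with $\varphi(x_0)=0$. The following are equivalent:*

(a) *$\varphi$ is admissible.*

(b) *There is $\ell>0$ such that $\liminf_{t\to0^+}\varphi(\gamma(t))/t\le\ell$ for every $s>0$ and every $1$-Lipschitz curve $\gamma:[0,s]\to X$ with $\gamma(0)=x_0$.*

(c) *The estimate (2.3) holds for every normed space $Y$, every $F:X\rightrightarrows Y$ and every $y_0\in F(x_0)$ such that $\varphi$ is a growth bound of $F$ at $(x_0,y_0)$.*

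*Proof.* The implication (a)⇒(c) is Proposition 2.3.

(b)⇒(a). Let $\ell$ be as in (b), and suppose that $\varphi$ is not admissible. Then there is $s>0$ such that, for every $n$, some points $x^n_0=x_0,x^n_1,\dots,x^n_n$ satisfy

$$\|x^n_j-x^n_{j-1}\|\le s/n,\qquad\varphi(x^n_j)\ge(\ell+1)js/n\qquad(j=1,\dots,n).$$

The polygonal curves taking the value $x^n_j$ at time $js/n$ are $1$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a $1$-Lipschitz curve $\gamma$ with $\gamma(0)=x_0$. For $t\in(0,s]$, the points $x^n_{\lceil nt/s\rceil}$ converge to $\gamma(t)$ along this subsequence. Upper semicontinuity gives $\varphi(\gamma(t))\ge(\ell+1)t$, contradicting (b).

(c)⇒(b). If (b) fails, then for each $k\in\mathbb N$ there is a $1$-Lipschitz curve $\gamma_k:[0,s_k]\to X$, $s_k>0$, with $\gamma_k(0)=x_0$ and $\varphi(\gamma_k(t))\ge kt$ on $[0,s_k]$. Put

$$g_k=\min\{2^{-k-2},ks_k\},\qquad I_k=(2^{-k},2^{-k}+2g_k),\qquad S=\mathbb R\setminus\bigcup_kI_k.$$

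The intervals $I_k$ have disjoint closures, and $S$ is closed. Define $\xi:\mathbb R\to X$ by

$$\xi(y)=x_0\quad(y\in S),\qquad \xi(y)=\gamma_k\big(\operatorname{dist}(y,S)/k\big)\quad(y\in I_k),$$

and let $F(x)=\xi^{-1}(x)$. We have $\operatorname{dist}(y,S)\le\varphi(\xi(y))$ for every $y$. Hence $F(x_0)=S$, and $\varphi$ is a growth bound of $F$ at $z_0=(x_0,0)$.

The map $\xi$ is $(1/j)$-Lipschitz on $\overline{I_j}$ and equals $x_0$ on $S$. It is therefore $(1/k)$-Lipschitz on $(-\infty,2^{-k}]$. Thus

$$\operatorname{dist}\big((\xi(y),y+t),\operatorname{gph}F\big)\le\|\xi(y+t)-\xi(y)\|\le t/k$$

whenever $y<y+t\le2^{-k}$, and so $(0,1)\in C_{\operatorname{gph}F}(z_0)$. On the other hand, $2^{-k}\in S$ and $\operatorname{dist}(2^{-k}+g_k,S)=g_k$, so $1\notin C_S(0)$. Hence (c) fails. ∎

**Remark 2.5.** In the setting of Proposition 2.4, it suffices that $\varphi\le\ell r_k$ on a sequence of *spheres* $\|x-x_0\|=r_k$ with $r_k\to0^+$. Indeed, a curve as in (b) either returns to $x_0$ at arbitrarily small positive times, or meets these spheres at times $t_k\ge r_k$ with $t_k\to0$. No rate of growth is required between the spheres.

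## 3. Exact Formulae

We say that $F$ is *lower semicontinuous at* $(x,y)\in\operatorname{gph}F$ if $\operatorname{dist}(y,F(x'))\to0$ as $x'\to x$ in $\operatorname{dom}F$.

Let $K_F(z_0)$ be the set of all $v\in Y$ such that

$$\lim_{t\to0^+,\ F(x_0)\ni y\to y_0}\frac{\operatorname{dist}\big((x_0,y+tv),\operatorname{gph}F\big)}{t}=0.$$

Here the base points range over the single value $F(x_0)$, and $y=y_0$ is allowed. Directly from the definitions,

$$C_{F(x_0)}(y_0)\subset K_F(z_0),\qquad\operatorname{Vert}\big(C_{\operatorname{gph}F}(z_0)\big)\subset\{0\}\times K_F(z_0). \tag{3.1}$$

Let $\kappa$ be the least infinite cardinal such that $Y$ has a dense subset of cardinality at most $\kappa$. A subset of a metric space is *$\kappa$-meagre* if it is a union of at most $\kappa$ nowhere dense sets. For separable $Y$, this just means meagre.

**Theorem 3.1.** *For every multifunction $F:X\rightrightarrows Y$ there is a set $M\subset\operatorname{dom}F$, $\kappa$-meagre in $\operatorname{dom}F$, such that the following assertions hold for all $x_0\in\operatorname{dom}F\setminus M$ and all $y_0\in F(x_0)$, where $z_0=(x_0,y_0)$.*

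(i) *Suppose that at least one of the following conditions is satisfied:*

- (H) *$F$ is upper Hölder-like of some order $\alpha>0$ at $z_0$;*
- (L) *$F$ is lower semicontinuous at every point of $\operatorname{gph}F$ near $z_0$.*

*Then*

$$\{0\}\times C_{F(x_0)}(y_0)\subset\operatorname{Vert}\big(C_{\operatorname{gph}F}(z_0)\big)=\{0\}\times K_F(z_0). \tag{3.2}$$

(ii) *If* (H) *or* (L) *holds and $F$ has an admissible growth bound at $z_0$, then (1.1) holds.*

(iii) *If $F$ is upper Lipschitz-like at $z_0$, then (1.1) holds.*

*Proof.* Write $D=\operatorname{dom}F$. Let $Y_0$ be a dense subset of $Y$ of cardinality at most $\kappa$, and let $\mathcal V$ be the family of open balls with centers in $Y_0$ and rational radii. For $V\in\mathcal V$, $u\in Y_0$ and $m,n\in\mathbb N$, let $A(V,u,m,n)$ be the set of all $a\in D$ such that

$$\operatorname{dist}\big((a,y+tu),\operatorname{gph}F\big)\le t/m\qquad\forall y\in F(a)\cap V,\ \forall t\in(0,1/n]. \tag{3.3}$$

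For $V\in\mathcal V$ and $p\in\mathbb N$, let $H(V,p)$ be the set of all $a\in D$ such that

$$\operatorname{dist}(y,F(a))\le p\|x-a\|^{1/p}\qquad\forall x\in B_X(a,1/p),\ \forall y\in F(x)\cap V. \tag{3.4}$$

Let $\mathcal E$ consist of all the sets $A(V,u,m,n)$ and $A(V,u,m,n)\cap H(V,p)$. This family has at most $\kappa$ members. With interior and closure taken in $D$, put

$$M=\bigcup_{E\in\mathcal E}\big(E\setminus\operatorname{int}\operatorname{cl}E\big).$$

Each set in this union lies in the boundary of the closed set $\operatorname{cl}E$, hence is nowhere dense in $D$. So $M$ is $\kappa$-meagre in $D$.

(i) Let $x_0\in D\setminus M$ and $y_0\in F(x_0)$. By (3.1), it suffices to show that $(0,v)\in C_{\operatorname{gph}F}(z_0)$ for every $v\in K_F(z_0)$. Fix such a $v$ and $m\in\mathbb N$, and choose $u\in Y_0$ with $\|u-v\|\le1/(2m)$. By the definition of $K_F(z_0)$, there is $n$ such that $x_0\in A(V,u,m,n)$ for every sufficiently small $V\in\mathcal V$ containing $y_0$.

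We now select a set $E\in\mathcal E$ containing $x_0$.

- Under (H), take $V$ so small and $p\ge1/\alpha$ so large that also $x_0\in H(V,p)$. Put $E=A(V,u,m,n)\cap H(V,p)$ and $U=X$.
- Under (L), take $V$ and an open neighborhood $U$ of $x_0$ so small that $F$ is lower semicontinuous at every point of $\operatorname{gph}F\cap(U\times V)$. Put $E=A(V,u,m,n)$.

Since $x_0\in E\setminus M$, there is an open neighborhood $U_0\subset U$ of $x_0$ with $U_0\cap D\subset\operatorname{cl}E$.

Take any $(x,y)\in\operatorname{gph}F\cap(U_0\times V)$, and choose $a_j\in E$ with $a_j\to x$. Then

$$\operatorname{dist}(y,F(a_j))\to0.$$

In the first case this follows from (3.4) applied at the points $a=a_j$. In the second it is lower semicontinuity at $(x,y)$. Hence there are $y_j\in F(a_j)$ with $y_j\to y$. As $V$ is open, $y_j\in V$ for large $j$, and (3.3) gives

$$\operatorname{dist}\big((a_j,y_j+tu),\operatorname{gph}F\big)\le t/m\qquad\forall t\in(0,1/n].$$

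Letting $j\to\infty$ and replacing $u$ by $v$, we obtain

$$\operatorname{dist}\big((x,y)+t(0,v),\operatorname{gph}F\big)\le2t/m$$

for all $(x,y)\in\operatorname{gph}F\cap(U_0\times V)$ and all $t\in(0,1/n]$. Since $U_0\times V$ is a neighborhood of $z_0$ and $m$ is arbitrary, $(0,v)\in C_{\operatorname{gph}F}(z_0)$.

(ii) Combine (3.2) with Proposition 2.3.

(iii) An upper Lipschitz-like multifunction satisfies (H) and has an admissible growth bound, so (ii) applies. ∎

For functions, Theorem 3.1 gives a partial subdifferential formula which, off a meagre set, dispenses with the convexity assumed in [5, Proposition 2.5.3]. Below, $g^\circ$ and $\partial g$ denote the Clarke directional derivative and subdifferential of $g$.

**Corollary 3.2.** *Let $X,Y$ be Banach spaces with $Y$ separable, and let $f:X\times Y\to\mathbb R$ be locally Lipschitz. Put $f_x=f(x,\cdot)$. There is a meagre set $M\subset X$ such that, for all $x_0\in X\setminus M$ and all $y_0\in Y$,*

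$$\partial f_{x_0}(y_0)=\{y^*\in Y^*:(x^*,y^*)\in\partial f(x_0,y_0)\text{ for some }x^*\in X^*\}.$$

*Proof.* Let $F(x)=\operatorname{epi}f_x\subset Y\times\mathbb R$, so that $\operatorname{gph}F=\operatorname{epi}f$. Let $L$ be a Lipschitz constant of $f$ near $(x_0,y_0)$. If $(x,y)$ is near this point and $(y,r)\in F(x)$, then $(y,r+L\|x-x_0\|)\in F(x_0)$. Thus $F$ is upper Lipschitz-like at $(x_0,(y_0,f(x_0,y_0)))$.

For a function $g$ that is Lipschitz near $a$, one has $C_{\operatorname{epi}g}(a,g(a))=\operatorname{epi}g^\circ(a;\cdot)$ [5, Theorem 2.4.9]. So Theorem 3.1(iii) yields, for $x_0\notin M$,

$$f_{x_0}^\circ(y_0;v)=f^\circ\big((x_0,y_0);(0,v)\big)\qquad\forall y_0,v\in Y.$$

The two sides are the support functions of the two weak\* compact convex sets in the statement. ∎

The bound on the exceptional set in Theorem 3.1 is exact.

**Theorem 3.3.** *Let $Y\ne\{0\}$ and $E\subset X$. The following are equivalent:*

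(a) *$E$ is $\kappa$-meagre in $X$.*

(b) *There is $F:X\rightrightarrows Y$ such that, for each $x_0\in E$, there is $y_0\in F(x_0)$ for which $F$ is upper Lipschitz-like at $(x_0,y_0)$ and (1.1) fails.*

*In* (b), *$F$ can be chosen with closed graph, nonempty values, and*

$$F(x)\subset F(x')+\|x-x'\|B_Y\qquad\forall x,x'\in X. \tag{3.5}$$

*Proof.* If (b) holds, then $E\subset M$ by Theorem 3.1(iii). A set nowhere dense in $\operatorname{dom}F$ is nowhere dense in $X$, so (a) follows.

Conversely, let $E=\bigcup_{i\in I}E_i$, where the $E_i$ are nonempty and nowhere dense and $|I|\le\kappa$. Let $\Lambda$ be a maximal subset of $Y$ whose distinct points are at distance at least $4$. It is infinite, and $\bigcup_{k\in\mathbb N}k^{-1}\Lambda$ is dense in $Y$, so $|\Lambda|\ge\kappa$. Choose distinct points $c_i\in\Lambda$, $i\in I$, and define

$$\rho_i(x)=\min\{1,\operatorname{dist}(x,E_i)\},\qquad F(x)=\{y\in Y:\|y-c_i\|\ge\rho_i(x)\ \ \forall i\in I\}.$$

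The graph is closed and the values are nonempty.

If $y\in F(x)\setminus F(x')$, then $\rho_i(x)\le\|y-c_i\|<\rho_i(x')$ for some $i$. Move $y$ along a ray from $c_i$ to the sphere of radius $\rho_i(x')$ about $c_i$. The new point is at distance at least $3$ from the other centers, so it belongs to $F(x')$. Its distance from $y$ is at most $\rho_i(x')-\rho_i(x)\le\|x-x'\|$. This proves (3.5).

Let $x_0\in E_i$ and $y_0=c_i$. Then $y_0$ is an interior point of $F(x_0)$, so $C_{F(x_0)}(y_0)=Y$. Choose $x_k\to x_0$ outside the closure of $E_i$, and put $t_k=\rho_i(x_k)$, so that $t_k\to0^+$. For a unit vector $v\in Y$, the points $z_k=(x_k,c_i-t_kv)$ belong to $\operatorname{gph}F$ and converge to $z_0$. Every $(x,y)\in\operatorname{gph}F$ satisfies

$$\|z_k+t_k(0,v)-(x,y)\|=\|x_k-x\|+\|c_i-y\|\ge\|x_k-x\|+\rho_i(x)\ge t_k.$$

Hence $(0,v)\notin C_{\operatorname{gph}F}(z_0)$, and (1.1) fails. ∎

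Since $\mathbb R$ has meagre subsets of full measure, there is a Lipschitz $F:\mathbb R\rightrightarrows\mathbb R$ for which (1.1) fails over almost every $x_0$. Since $\ell^\infty$ has density $2^{\aleph_0}$, there is a Lipschitz $F:\mathbb R\rightrightarrows\ell^\infty$ for which it fails over every $x_0$.

At a prescribed point, therefore, even Lipschitz continuity is not enough, and some further condition is needed. We say that the values of $F$ are *uniformly nearly convex* at $z_0$ if for each $\varepsilon>0$ there is $\delta>0$ such that

$$\operatorname{dist}\big((1-s)y+sy',F(x)\big)\le\varepsilon s\|y'-y\| \tag{3.6}$$

for all $x\in B_X(x_0,\delta)$, $y,y'\in F(x)\cap B_Y(y_0,\delta)$ and $s\in[0,1]$. This is a parametric form of the approximate convexity conditions studied in [2]. The first assertion below adapts the argument of [7, 12]; the second rests on Proposition 2.3.

**Theorem 3.4.** *Let $z_0=(x_0,y_0)\in\operatorname{gph}F$. Suppose that the values of $F$ are uniformly nearly convex at $z_0$, and that $F$ is lower semicontinuous at $(x_0,y)$ for all $y\in F(x_0)$ near $y_0$. Then*

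$$\{0\}\times T_{F(x_0)}(y_0)\subset\operatorname{Vert}\big(C_{\operatorname{gph}F}(z_0)\big). \tag{3.7}$$

*If, in addition, $F$ has an admissible growth bound at $z_0$, then equality holds in (3.7), and (1.1) is valid.*

*Proof.* Let $v\in T_{F(x_0)}(y_0)$ and $\varepsilon\in(0,1)$. Choose $\delta$ as in (3.6), so small that $F$ is lower semicontinuous at $(x_0,y)$ for all $y\in F(x_0)\cap B_Y(y_0,\delta)$. There are $\tau>0$ and $y_1\in F(x_0)$ with

$$\tau(\|v\|+3)\le\delta,\qquad\|y_1-y_0-\tau v\|\le\varepsilon\tau.$$

In particular, $F$ is lower semicontinuous at $(x_0,y_1)$. So for every $(x,y)\in\operatorname{gph}F$ close enough to $z_0$ we have $\|x-x_0\|\le\delta$ and $\|y-y_0\|\le\varepsilon\tau$, and there is $y'\in F(x)$ with $\|y'-y_1\|\le\varepsilon\tau$. Then $y,y'\in B_Y(y_0,\delta)$ and $\|y'-y-\tau v\|\le3\varepsilon\tau$. For $t\in(0,\tau]$, apply (3.6) with $s=t/\tau$ to get

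$$\operatorname{dist}(y+tv,F(x))\le s\|y'-y-\tau v\|+\varepsilon s\|y'-y\|\le\varepsilon t(\|v\|+6).$$

This proves (3.7). The last assertion follows from (2.3) and the inclusion $C_{F(x_0)}(y_0)\subset T_{F(x_0)}(y_0)$. ∎

Convex values satisfy (3.6), so Theorem 3.4 contains parts (i) and (ii) of [12, Theorem 3.2]. It also gives part (iii), with the Lipschitz-like property required only at $z_0$. Indeed, that property implies both the upper Lipschitz-like property at $z_0$ and lower semicontinuity at the nearby points of the graph.

We end by showing that neither hypothesis of Theorem 3.1(ii) can be omitted. The first example is a variant of the classical construction of a monotone function with infinite derivative on a residual set.

**Example 3.5.** Let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0^+$. Choose $s_n>0$ with $s_{n+1}\le s_n/2$ and $\omega(r)\ge(n+2)r$ for $0<r\le s_n$. Let $U_n\subset\mathbb R$ be open dense sets of measure at most $s_n$, and put

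$$f(x)=\int_0^x\sum_{n\ge1}\mathbf 1_{U_n}(t)\,dt,\qquad F(x)=\{f(x)\}.$$

If $r=|x-x'|\in(s_{n+1},s_n]$, then

$$|f(x)-f(x')|\le nr+\sum_{j>n}s_j\le(n+2)r\le\omega(r).$$

So $F$ is continuous and convex-valued, and at each point of its graph it has a growth bound equal to $\omega(|x-x_0|)$ near $x_0$.

Let $x_0$ belong to the residual set $\bigcap_nU_n$. For each $n$, the integrand is at least $n$ near $x_0$. By the intermediate value theorem, for $x$ near $x_0$ and small $t>0$, the values $f(x)\pm t$ are attained within distance $t/n$ of $x$. Hence $\operatorname{Vert}(C_{\operatorname{gph}F}(x_0,f(x_0)))=\{0\}\times\mathbb R$, whereas $C_{F(x_0)}(f(x_0))=\{0\}$.

Together with (2.2), this shows that for a nondecreasing modulus $\omega$ the condition $\liminf_{r\to0^+}\omega(r)/r<\infty$ is the exact threshold in Theorems 3.1(ii) and 3.4.

**Example 3.6.** For a dyadic rational $x$, let $n(x)$ be the least integer $n\ge0$ with $2^nx\in\mathbb Z$, and put $\varphi(x)=2^{-n(x)}$. Put $\varphi(x)=0$ for all other real $x$. The multifunction

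$$F(x)=(-\infty,0]\cup\{\varphi(x)\}$$

has closed graph. Let $x_0$ be any non-dyadic number and $z_0=(x_0,0)$. Then $F$ is lower semicontinuous at $(x_0,y)$ for every $y\in F(x_0)$, and $\varphi$ is a growth bound at $z_0$.

The binary digits of $x_0$ are not eventually constant, so $\operatorname{dist}(x_0,2^{-n}\mathbb Z)\ge2^{-n-2}$ for infinitely many $n$. For these $n$ we have $\varphi\le2^{-n-1}$ on $B_{\mathbb R}(x_0,2^{-n-3})$. Thus $\varphi$ satisfies (2.2) and is admissible.

However, the points $(x,\varphi(x))$ with $x$ dyadic are isolated in $\operatorname{gph}F$ and accumulate at $z_0$. Hence $C_{\operatorname{gph}F}(z_0)=\{(0,0)\}$, while $C_{F(x_0)}(0)=(-\infty,0]$. So (1.1) fails over all but countably many $x_0$. In particular, condition (L) in Theorem 3.1 cannot be weakened to lower semicontinuity at $x_0$ alone.

## References

1. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

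2. D. Aussel, A. Daniilidis and L. Thibault, Subsmooth sets: functional characterizations and related concepts, *Trans. Amer. Math. Soc.*, **357** (2005), 1275–1301.

3. M. Benko and P. Mehlitz, Calmness and calculus: two basic patterns, *Set-Valued Var. Anal.*, **30** (2022), 81–117; arXiv:2008.07114.

4. G. Choquet, Convergences, *Ann. Univ. Grenoble*, **23** (1947–48), 57–112.

5. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

6. A. Daniilidis and C. H. J. Pang, Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373.

7. P. H. Dien and N. D. Yen, A remark on Clarke's tangent cone, *Acta Math. Vietnam.*, **10**(1) (1985), 144–147.

8. G. Lebourg, Generic differentiability of Lipschitzian functions, *Trans. Amer. Math. Soc.*, **256** (1979), 125–144.

9. A. B. Levy, R. A. Poliquin and R. T. Rockafellar, Stability of locally optimal solutions, *SIAM J. Optim.*, **10** (2000), 580–604.

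10. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, Vol. I: Basic Theory*, Springer, Berlin, 2006.

11. I. Namioka, Separate continuity and joint continuity, *Pacific J. Math.*, **51** (1974), 515–531.

12. N. D. Yen and J.-C. Yao, Vertical tangent vectors to the graph of a multifunction, *Taiwanese J. Math.*, **12** (2008), 1293–1302.
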